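# Reducing the Many-to-Many Assignment Problem to Optimal Transport: Tight Bounds for Affine Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the many-to-many assignment problem, each of $m$ tasks needs $l$ distinct agents and each of $n\le m$ agents performs $s$ tasks. Xie, Luo and Huo treat it as an optimal transport (OT) problem with $m+n$ atoms, but their formulation omits the constraint that a task–agent pair is used at most once. We determine how many atoms this constraint costs in *affine reductions*, where the marginals are fixed and the transport costs are arbitrary affine functions of the assignment costs.

If $l\ge2$ and $k=n/l$ is an integer with $k\ge3000\log_2m$, the minimum number of atoms is exactly $mn+n-\lfloor n/(k-1)\rfloor$. Wagner's classical reduction, which has $mn+m+n$ atoms, can therefore be improved, but only in lower-order terms. For every $2\le l\le n-2$ the minimum is $\Theta(mn)$, provided $n\ge48000\log_2m$. For fixed $2\le l\le s$ and growing integer $k$, the complexity bound of the modified Hungarian algorithm on any affine reduction has order at least $n^5$, rather than the stated $n^3$. In contrast, $O(ml\varepsilon^{-2}\log n)$ atoms suffice if a fractional solution with entries up to $1+\varepsilon$ is acceptable.

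## 1 Introduction

An exact OT solver is useful for every problem that can be written as a small OT problem. Given positive vectors $\alpha\in\mathbb R^p$ and $\gamma\in\mathbb R^q$ with the same total mass, the OT problem is

$$
\operatorname{OT}(C)=\min\Big\{\langle C,X\rangle \;\Big|\; X\ge0,\ \sum_jX_{ij}=\alpha_i,\ \sum_iX_{ij}=\gamma_j\Big\}. \tag{1}
$$

It has $p+q$ *atoms*. Xie et al. (2023) study the *special type* in which, up to normalization, every $\alpha_i$ equals $1$ and every $\gamma_j$ is an integer. Their modified Hungarian algorithm solves it in $O(p^2q)$ operations.

One of their applications is the many-to-many assignment problem. Let $U$ be a set of $m$ tasks and $V$ a set of $n\le m$ agents. Let $l<n$ and $s<m$ be positive integers with $ml=ns$, and write $M=ml$ and $k=n/l=m/s$. For costs $D\in[0,1]^{m\times n}$, the problem is

$$
\operatorname{val}(D)=\min_{x\in\mathcal P}\langle D,x\rangle,\qquad
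\mathcal P=\Big\{x\in[0,1]^{m\times n}\;\Big|\;\sum_vx_{uv}=l,\ \sum_ux_{uv}=s\Big\}. \tag{2}
$$

The extreme points of $\mathcal P$ are its $0/1$ matrices, so (2) has the same value as its integer version.

In their Example 2, Xie et al. identify (2) with an $m\times n$ OT problem. They then duplicate rows and state the complexity $O(M^2n)$. This identification drops the bounds $x_{uv}\le1$, which are redundant for $l=1$ but not for $l\ge2$. For instance, let $n$ divide $m$. Give each task a favorite agent, with each agent chosen $m/n$ times. Let $D$ be $0$ on these pairs and $1$ elsewhere. The OT problem has value $0$, whereas $\operatorname{val}(D)\ge M-m$.

One might hope to repair the reduction with a few extra atoms per task. This leads to our question:

<p align="center"><i>How many atoms does an OT problem need in order to express the many-to-many assignment problem?</i></p>

An **affine reduction** consists of fixed marginals $\alpha,\gamma$ and an affine map $D\mapsto C(D)$ such that

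$$
\operatorname{OT}(C(D))=\operatorname{val}(D)\qquad\text{for all }D\in[0,1]^{m\times n}.
$$

Masses and coefficients may be arbitrary real numbers, and one transport cost may depend on all entries of $D$. The definition covers duplicated rows, dummy atoms, and routes forbidden by large costs.

**Theorem 1.** *Let $2\le l\le s$, $m=ks$ and $n=kl$, where $k$ is an integer with $k\ge3000\log_2m$. The minimum number of atoms in an affine reduction of (2) is*

$$
mn+n-\Big\lfloor\frac{n}{k-1}\Big\rfloor .
$$

*The minimum is attained by an OT problem of the special type.*

For example, let $m=n$ be large and even. With one agent per task, $2n$ atoms suffice. With two agents per task, the minimum is $n^2+n-2$.

At the price of a constant factor, we can allow dense assignments and non-integer $k$.

**Theorem 2.** *If $2\le l\le n-2$ and $48000\log_2m\le n\le m$, every affine reduction of (2) has at least $mn/128$ atoms.*

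### 1.1 Related work

#### 1.1.1 Removing capacities

The classical reduction of Wagner (1959) introduces one atom per pair, for a total of $mn+m+n$. Tutte (1954) uses a related gadget for graph factors.

Wagner states that his models have minimal dimension. If the allowed plans must form a polytope affinely *isomorphic* to $\mathcal P$, minimality follows from a count. In the range of Theorem 1, $\mathcal P$ has $2mn$ facets and dimension $(m-1)(n-1)$, which forces $mn+m+n$ atoms. The count does not apply when many plans represent the same $x$, as already happens when rows are duplicated. Theorem 1 shows that its conclusion then fails as well. For general affine reductions, we know of no earlier lower bound beyond counting extreme points, which gives at most order $M$.

#### 1.1.2 Extended formulations

An affine reduction yields an extended formulation in the sense of Yannakakis (1991). The closest lower bound technique is due to Fiorini and Pashkovich (2015). They show that uncapacitated networks with one source and one sink need exponential size to express bipartite perfect matchings. Our nonnegative labels and node states follow their Lemmas 2 and 4, and our Lemma 2 adapts the counting idea of their Theorem 6. We allow many sources and sinks, so polynomial-size formulations exist and further arguments are needed.

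#### 1.1.3 Direct algorithms

Our bounds concern reductions, not the time complexity of (2). That problem can be solved by $M$ shortest-path computations in a capacitated network (Ahuja et al., 1993). Gabow and Sankowski (2013) encode its solutions in an $M\times M$ determinant, where cancellation removes repeated pairs. In the range of Theorem 1, no OT problem of that size can replace their determinant.

### 1.2 Our contributions

Our main contribution is the lower bound in Theorem 1. It needs no complexity assumption, and it holds for arbitrary uncapacitated networks without parallel arcs. We also construct a reduction that meets the bound exactly, derive the consequence for the modified Hungarian algorithm, and give a small formulation for slightly relaxed capacities.

### 1.3 Organization

Section 2 gives definitions. Section 3 presents the reduction, and Section 4 the matching lower bound. Section 5 applies the results to the modified Hungarian algorithm. Section 6 lists open questions. Proofs omitted from the text are in the Appendix.

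## 2 Preliminaries

Tasks and agents are called *vertices*, and elements $e=uv$ of $U\times V$ are called *pairs*. We write $\mathbf 1_w$ and $\mathbf 1_e$ for unit vectors. For a vector $x$ indexed by pairs, $\deg x$ is the vector of its row and column sums. Thus $\deg x=d$ on $\mathcal P$, where $d_u=l$ and $d_v=s$.

**Definition 1 (Network and flow).** A network is a directed graph on a node set $Z$, without loops or parallel arcs, together with demands $\beta\in\mathbb R^Z$. A flow is a nonnegative vector $y$ on the arcs whose inflow minus outflow at each node $z$ equals $\beta_z$.

For $Y\subseteq Z$, write $\beta(Y)=\sum_{z\in Y}\beta_z$. For a function $\psi$ on $Z$ and an arc $a$ from $z$ to $z'$, write $\Delta_a\psi=\psi(z')-\psi(z)$. Every flow satisfies

$$
\sum_ay_a\Delta_a\psi=\sum_z\beta_z\psi(z). \tag{3}
$$

**Definition 2 (Flow formulation).** A flow formulation of $\mathcal P$ is a network together with a linear map that sends its set of flows onto $\mathcal P$.

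**Proposition 1.** *An affine reduction with $p+q$ atoms yields a flow formulation of $\mathcal P$ on a subgraph of the $p\times q$ transport network.*

**Definition 3 (Block and block assignment).** Let $k$ be an integer. A block is a set of $s$ tasks and $l$ agents. A block assignment $S$ is a partition of the vertices into $k$ blocks. It *selects* the pairs that lie inside its blocks.

The selected pairs form a $0/1$ point of $\mathcal P$. For a vector $\xi$ indexed by vertices and a block $B$, put

$$
\langle\xi,B\rangle=\sum_{v\in B\cap V}\xi_v-\sum_{u\in B\cap U}\xi_u .
$$

Note that $\langle d,B\rangle=0$.

## 3 A modified Wagner reduction

### 3.1 Review of Wagner's reduction

Each pair $uv$ is an atom of mass $1$. It sends $x_{uv}$ to agent $v$ at unit cost $D_{uv}$, and the rest to task $u$ at no cost. Each agent has mass $s$ and each task has mass $n-l$.

### 3.2 Our reduction

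We save atoms by letting $l$ pair atoms serve as the copies of a task. Let $k\ge3$ and

$$
r=\lfloor n/(k-1)\rfloor=\lfloor M/(m-s)\rfloor .
$$

Run through the rows of an $m\times n$ table cyclically $l$ times, marking one cell at each step. Put the first $m-s$ marks in the first column, the next $m-s$ in the second, and so on. No cell is marked twice, and each row receives $l$ marks. Let $b_v$ be $m-s$ minus the number of marks in column $v$. Then $b_v=0$ for exactly $r$ agents, and $b_v>0$ for the others.

Each marked pair is a source of mass $1$, and each unmarked pair is a sink of mass $1$. Each agent with $b_v>0$ is a source of mass $b_v$. Both sides have total mass $mn-M$. The allowed routes are:

1. from a source $uv$ to a sink $uv'$ in the same row, at cost $D_{uv'}$;
2. from a source $uv$ to a sink $u'v$ in the same column, at cost $D_{uv}$;
3. from agent $v$ to a sink $u'v$, at cost $0$.

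Every other route costs $M+1$.

Take a plan on the allowed routes. For a source pair $e$, let $x_e$ be the amount it sends on routes of type 2. For a sink $e$, let $x_e$ be the amount it receives on routes of type 1. Then $0\le x\le1$, and the plan costs $\langle D,x\rangle$. Row $u$ of $x$ counts each of the $l$ units supplied in that row once. Column $v$ has $b_v+s$ sinks, and column $v$ of $x$ counts everything they receive except the $b_v$ units of type 3. Hence $x\in\mathcal P$.

Conversely, take $x\in\mathcal P$. In each row, the total of $1-x_e$ over the sources equals the total of $x_e$ over the sinks. In column $v$, $b_v$ plus the total of $x_e$ over the source pairs equals the total of $1-x_e$ over the sinks. Matching these amounts gives a plan that represents $x$.

Finally, the extreme plans are integral. One that uses a forbidden route costs more than $M\ge\operatorname{val}(D)$, so it is not optimal. Since the sinks form a uniform marginal, we have proved the following.

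**Proposition 2.** *For $k\ge3$, problem (2) has an affine reduction of the special type with $mn+n-\lfloor n/(k-1)\rfloor$ atoms.*

## 4 The lower bound

Theorem 1 follows from Propositions 1 and 2 and the next result.

**Theorem 3.** *Under the assumptions of Theorem 1, every flow formulation of $\mathcal P$ has at least $mn+n-\lfloor n/(k-1)\rfloor$ nodes.*

The nodes of a general formulation need not correspond to tasks, agents or pairs. We recover such a correspondence by fixing blocks for as long as this lets us halve the network. Once no block does so, each node belongs to a single vertex or pair, and the nodes can be counted.

Fix a flow formulation with $N$ nodes. We may assume $N\le2m^2$, so the numbers of nodes and arcs are at most $L=4m^4$. Put $t=\lceil\log_2L\rceil+2$. Then $t\le5\log_2m$, and hence $k\ge512t$.

### 4.1 Labels, states and levels

Delete the arcs on which every flow vanishes.

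**Lemma 1.** *There are labels $\pi_a\in\mathbb R_{\ge0}^{U\times V}$, states $\sigma(z)\in\mathbb R^{U\cup V}$ and levels $\phi_e(z)\in\mathbb R$ such that each flow $y$ is mapped to $\sum_ay_a\pi_a$, and for all arcs $a$ and pairs $e$,*

$$
\Delta_a\sigma=\deg\pi_a,\qquad \Delta_a\phi_e\ge\pi_{a,e},\qquad \sum_z\beta_z\phi_e(z)=1 .
$$

For each block assignment $S$, fix a flow $y^S$ that represents it. We say that $S$ *uses* $a$ if $y^S_a>0$. In that case, Lemma 1 and (3) give

$$
\Delta_a\phi_e=\pi_{a,e}\ \text{ if $S$ selects $e$},\qquad \pi_{a,e}=0\ \text{ otherwise}. \tag{4}
$$

### 4.2 Generic assignments

A label *meets* a block if it is positive on a pair inside that block.

**Definition 4 (Generic assignment).** A block assignment $S$ is generic if the following hold.

- **(G1)** The label of each arc used by $S$ meets at most $2t$ blocks of $S$.
- **(G2)** Take any two nodes, and let $T$ and $R$ be the sets of tasks and of agents on which their states differ. If $T$ meets at most $6t$ blocks of $S$ and $R$ meets at least $3t$, then more than $t$ blocks of $S$ meet $R$ but not $T$.

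**Lemma 2.** *Every family of at most $t$ disjoint blocks extends to a generic assignment.*

### 4.3 Pieces

Let $\mathcal B$ be a family of at most $t-1$ disjoint blocks. Vertices, pairs and blocks disjoint from all its members are *free*. Generic assignments containing $\mathcal B$ are *admissible*.

**Definition 5 (Piece).** For $K\subseteq Z$, we call $(\mathcal B,K)$ a piece if no admissible assignment uses an arc with exactly one end in $K$.

**Lemma 3.** *For a piece, $c=\sum_{z\in K}\beta_z\phi_e(z)$ is the same for all free pairs $e$. If an admissible $S$ selects a free pair $e$, then $c=\sum_{a\text{ inside }K}y_a^S\pi_{a,e}$.*

We call $c\ge0$ the *weight* of the piece. The piece $(\emptyset,Z)$ has weight $1$. Among pieces of positive weight that satisfy

$$
|K|\le2^{-|\mathcal B|}N, \tag{5}
$$

choose one with $j=|\mathcal B|$ largest and, subject to that, with $|K|$ smallest. Then $j\le\log_2N\le t-2$. By Lemma 2, any one or two disjoint free blocks belong to an admissible assignment.

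From now on, keep only the nodes of $K$ and the arcs inside $K$ that some admissible assignment uses. The resulting graph is connected when directions are ignored, since otherwise one of its components would be a smaller piece of positive weight.

Also discard the non-free coordinates of labels, states and $d$. The identity $\Delta_a\sigma=\deg\pi_a$ survives, because no admissible assignment selects a pair with exactly one free end. All vertices, pairs and blocks below are free unless stated otherwise. There are $m'=k's$ tasks and $n'=k'l$ agents, where $k'=k-j$.

**Lemma 4.** *Let $B$ be a block. Consider the graph on $K$ formed by the arcs used by admissible assignments containing $B$. It has a component $G_B$ with more than $|K|/2$ nodes. This component contains every arc of the graph whose label is positive on a pair not inside $B$.*

### 4.4 Local structure

A *class* is the set of all nodes with a given state. An *$e$-arc* is an arc whose label is a positive multiple of $\mathbf 1_e$.

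**Lemma 5.** *After translating the states, rescaling, and possibly exchanging the roles of tasks and agents, the following hold.*

1. *Every state lies on a segment $[-\mathbf 1_u,\mathbf 1_v]$ for some pair $uv$.*
2. *Let $S$ be admissible, and contract each class to a point. Then $y^S$ is the sum, over the selected pairs $e=uv$, of a unit flow from $-\mathbf 1_u$ to $\mathbf 1_v$ that moves along this segment on $e$-arcs.*

### 4.5 Counting the nodes

The levels now provide a separate node for every pair. A vertex also needs a node of its own, unless the nodes of its pairs account for all of its mass. The sets $I$ and $J$ below consist of these exceptional vertices.

**Lemma 6.** *There are a set $I$ of tasks, a set $J$ of agents and an integer $\nu\ge0$ such that*

$$
|K|\ge m'n'+\nu+m'+n'-|I|-|J|,\qquad |I||J|\le\nu+l|I|+s|J| .
$$

**Proof of Theorem 3.** Put $i_1=|I|-s$, $i_2=|J|-l$ and $F=(k'-1)s$. Then $i_1,i_2\le F$ and $i_1i_2\le\nu+sl$. From $(F-i_1)(F-i_2)\ge0$ we get

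$$
i_1+i_2\le F+\frac{\nu+sl}{F}\le F+\nu+\frac{l}{k'-1}.
$$

Thus $|I|+|J|-\nu\le m'+n'/(k'-1)$, and

$$
|K|\ge m'n'+n'-\lfloor n'/(k'-1)\rfloor .
$$

If $j=0$, this is the claim. Otherwise $1\le j\le k/512$, and (5) gives

$$
N\ge2m'n'\ge2(511/512)^2mn>mn+n. \qquad\square
$$

## 5 Application to the modified Hungarian algorithm

### 5.1 Exact capacities

For fixed $l$ and $s$, the complexity $O(M^2n)$ stated by Xie et al. is $O(n^3)$. No affine reduction yields this through their $O(p^2q)$ bound.

**Corollary 1.** *Fix $2\le l\le s$ and let the integer $k$ tend to infinity. Every affine reduction with $p\ge q$ has*

$$
p=\Omega(n^2),\qquad pq=\Omega(n^3),\qquad p^2q=\Omega(n^5).
$$

*Wagner's reduction attains all three orders.*

Their results on the independence test and on one-to-many assignment are unaffected.

### 5.2 Relaxed capacities

Row duplication does work if a small overload is allowed. Each task gets many copies, and each agent may use only a prescribed subset of them.

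**Theorem 4.** *For $0<\varepsilon\le1$, there is an OT problem of the special type, with costs affine in $D$, such that $p=O(M\varepsilon^{-2}\log n)$ and $q=m+n$. A fixed linear map sends each of its optimal plans to a matrix $x$ with*

$$
\deg x=d,\qquad 0\le x\le1+\varepsilon,\qquad \langle D,x\rangle\le\operatorname{val}(D).
$$

The subsets come from a standard random lossless expander, of the kind used by Buhrman et al. (2002).

## 6 Discussion

The lower bound depends on the network structure, and not only on the number of equations. To see this, let $l=2$ and give the agents distinct binary codes of length $\lceil\log_2n\rceil$. Introduce variables $y_{uhv}\ge0$, where $h$ is a bit position, and put $x_{uv}=\sum_hy_{uhv}$. Require $\deg x=d$. For each $u$ and $h$, also require that the agents with bit $h$ equal to $0$ and those with bit $h$ equal to $1$ carry the same total of $y_{uhv}$.

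These equations force $x_{uv}\le1$. Every $0/1$ point of $\mathcal P$ is represented, by choosing for each task a bit on which its two agents differ. So $O(m\log n)$ general equations in nonnegative variables describe $\mathcal P$, while in the range of Theorem 1 at least $mn$ flow conservation equations are needed.

We have not optimized the constants, and we do not know whether the condition $n=\Omega(\log m)$ can be removed. We also do not know whether the dependence on $\varepsilon$ in Theorem 4 is optimal. Our bounds do not cover randomized reductions, nonlinear cost maps, marginals that depend on the costs, or several calls to the solver.

## References

R. K. Ahuja, T. L. Magnanti and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

H. Buhrman, P. B. Miltersen, J. Radhakrishnan and S. Venkatesh. Are bitvectors optimal? *SIAM Journal on Computing*, 31, 2002.

S. Fiorini and K. Pashkovich. Uncapacitated flow-based extended formulations. *Mathematical Programming*, 153, 2015. Result numbers refer to arXiv:1306.3119.

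H. N. Gabow and P. Sankowski. Algebraic algorithms for b-matching, shortest undirected paths, and f-factors. *FOCS*, 2013. arXiv:1304.6740.

W. T. Tutte. A short proof of the factor theorem for finite graphs. *Canadian Journal of Mathematics*, 6, 1954.

H. M. Wagner. On a class of capacitated transportation problems. *Management Science*, 5(3), 1959.

Y. Xie, Y. Luo and X. Huo. Solving a special type of optimal transport problem by a modified Hungarian algorithm. *Transactions on Machine Learning Research*, 2023. arXiv:2210.16645.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.

## A Appendix

### A.1 Proof of Proposition 1

Let $D_0$ have all entries $1/2$. Write $C(D_0+H)=C_0+\Lambda H$ with $\Lambda$ linear, and let $Q$ be the set of optimal plans for $C_0$. For each $H$ and all small $\delta>0$,

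$$
\operatorname{OT}(C_0+\delta\Lambda H)=\frac M2+\delta\min_{X\in Q}\langle H,\Lambda^*X\rangle,\qquad
\operatorname{val}(D_0+\delta H)=\frac M2+\delta\min_{x\in\mathcal P}\langle H,x\rangle .
$$

The two minima agree for every $H$, so $\Lambda^*Q=\mathcal P$. Since $Q$ is a face of the transportation polytope, it is obtained by deleting routes. $\square$

### A.2 Proof of Lemma 1

Write the given map as $x_e=\sum_a\lambda_{a,e}y_a$. Over all flows, $x_e$ has minimum $0$ and maximum $1$.

Duality for the minimum gives $\psi$ with $\Delta_a\psi\le\lambda_{a,e}$ and $\sum_z\beta_z\psi(z)=0$. Put $\pi_{a,e}=\lambda_{a,e}-\Delta_a\psi\ge0$. By (3), this does not change the map on flows. Duality for the maximum then gives $\phi_e$.

For each vertex $w$, the function $\sum_ay_a(\deg\pi_a)_w$ is constant on flows. Some flow is positive on every arc, so this function vanishes on the kernel of the incidence matrix. Its coefficients therefore have the form $\Delta_a\sigma_w$. $\square$

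### A.3 Proof of Lemma 2

Split the remaining tasks arbitrarily into groups of size $s$. Distribute the remaining agents uniformly at random, $l$ to each group. If we reveal the positions of up to $2t$ of these agents one at a time, at least $(k-t)l-2t\ge kl/2$ places stay vacant. So each lands in any specified block with conditional probability at most $2/k$.

An arc can violate (G1) only if its label is positive on pairs containing $t$ distinct remaining agents. Fix $t$ such pairs. If the arc is used, all of them are selected. This has probability at most $(2/k)^t\le8^{-t}$.

Now fix two nodes. They can violate (G2) only if $T$ meets at most $6t$ blocks, which is already determined, and $R$ contains at least $2t$ remaining agents. Reveal the positions of $2t$ such agents. Call a position *old* if its block meets $T$ or contains a previously revealed agent. Each position is old with conditional probability at most $8t\cdot2/k$. If (G2) fails for these nodes, at least $t$ positions are old. This has probability at most

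$$
2^{2t}(16t/k)^t\le8^{-t}.
$$

The total failure probability is at most $(L+L^2)8^{-t}<1$. $\square$

### A.4 Proof of Lemma 3

Put $c_e=\sum_{z\in K}\beta_z\phi_e(z)$. For admissible $S$, the flow $y^S$ restricts to a flow on $K$. So (3) and (4) give $c_e=\sum_{a\text{ inside }K}y^S_a\pi_{a,e}$ for every selected $e$.

Applying (3) to $\sigma_w$ shows that the sum of $c_e$ over the selected pairs at $w$ does not depend on $S$. By Lemma 2, any $l$ free agents can be the partners of a free task $u$. There are more than $l$ free agents, so $c_{uv}$ does not depend on the free agent $v$. In the same way, it does not depend on the free task $u$. $\square$

### A.5 Proof of Lemma 4

Each component is a piece for $\mathcal B\cup\{B\}$, and their weights sum to $c>0$. By the maximality of $j$, a component of positive weight has more than $2^{-j-1}N\ge|K|/2$ nodes. So exactly one component has positive weight.

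Suppose an arc of the graph has a label that is positive on a pair not inside $B$. That pair is selected by an assignment containing $B$, so it is disjoint from $B$. By Lemma 3, the component of the arc has positive weight. $\square$

### A.6 Proof of Lemma 5

Call a state *terminal* if its class has nonzero total demand.

**Step 1: up to a multiple of $d$, two terminal states differ in at most two coordinates.**

The function $\langle\sigma,B\rangle$ does not change along arcs used by assignments containing $B$. Let $\theta_B$ be its value on $G_B$.

Let $\xi$ be terminal, and let $B_1,B_2$ be disjoint blocks. Take an admissible $S$ containing both. It uses an arc with exactly one end in the class of $\xi$. The label of this arc is positive on some pair, which cannot lie inside both blocks. By Lemma 4, $\langle\xi,B_i\rangle=\theta_{B_i}$ for at least one $i$.

Consequently, the difference $\eta$ of two terminal states satisfies:

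$$
\text{no three disjoint blocks all have }\langle\eta,B\rangle\ne0. \tag{6}
$$

Suppose there were three disjoint two-element sets of tasks, on each of which $\eta$ takes two different values. Give each set its own $s-1$ further tasks and $l$ agents. Each set then offers two blocks, at least one of which has $\langle\eta,B\rangle\ne0$. This contradicts (6). Hence $\eta$ is constant on all but at most four tasks. Likewise, it is constant on all but at most four agents.

Apply (6) to three disjoint blocks that avoid these exceptions. It follows that, for some $h$, the vector $\eta-hd$ has at most eight nonzero entries. If it had three or more, we could choose three disjoint blocks containing exactly one each, contrary to (6). So it has at most two.

**Step 2: every flow path carries a single pair.**

Fix an admissible $S$ and contract the classes. Each remaining arc strictly increases the sum of the coordinates of the state, so the contracted flow is acyclic. Decompose it into paths between terminal states.

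We claim that the accumulated label of a path meets fewer than $3t$ free blocks of $S$. Otherwise, stop when it first meets at least $3t$. By (G1), it then meets at most $5t$. Take a node in the initial class and a node in the class just reached, and consider their original states. On the free coordinates, the difference is the degree vector of the accumulated label. Thus the sets $T$ and $R$ in (G2) meet exactly the same free blocks, between $3t$ and $5t$ of them. There are at most $t$ non-free blocks, so (G2) is violated.

The difference between the endpoints of a path therefore vanishes on a whole block. A block has at least four vertices, so the multiple of $d$ in Step 1 is zero, and the difference has at most two nonzero entries. Labels are nonnegative, so the accumulated label is $\mu\mathbf 1_e$ for one pair $e$ and some $\mu>0$. Since $c>0$, every selected pair occurs in this way.

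**Step 3: the terminal states have a common center.**

Fix a terminal state $\xi_0$. Write each terminal state as $\xi_0+hd+\tau$, where $\tau$ has at most two nonzero entries. Let $\mathcal T$ be the set of these vectors $\tau$. A nonzero multiple of $d$ has more than six nonzero entries. So, by Step 1, any two members of $\mathcal T$ differ in at most two coordinates.

For the same reason, the endpoints of a path have the same $h$, and their vectors $\tau$ differ exactly at the two vertices of its pair. In particular, no coordinate is constant on $\mathcal T$.

Choose $\tau,\tau'\in\mathcal T$ that differ exactly at $w_1$ and $w_2$. Call a member of $\mathcal T$ *outer* if it differs from $\tau$ outside $\{w_1,w_2\}$. An outer vector is within Hamming distance two of both $\tau$ and $\tau'$. So it differs from them at exactly one outside coordinate, and it agrees with $\tau$ at one of $w_1,w_2$ and with $\tau'$ at the other.

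Two outer vectors with different outside coordinates must agree on $\{w_1,w_2\}$. At least two outside coordinates occur, so all outer vectors agree there. Let $o$ take these common values on $\{w_1,w_2\}$ and equal $\tau$ elsewhere. Every outer vector is at distance one from $o$. Every other member of $\mathcal T$ is within distance one of $o$, because it is within distance two of an outer vector.

Subtract $\xi_0+o$ from all states. Every terminal state now has the form $hd+\lambda\mathbf 1_w$.

**Step 4: normalization.**

By Steps 2 and 3, each path runs from $hd-\mu\mathbf 1_w$ to $hd+\mu\mathbf 1_{w'}$, where $w,w'$ are the vertices of its pair. Its states are of the form

$$
hd-(\mu-\rho)\mathbf 1_w+\rho\mathbf 1_{w'},\qquad 0\le\rho\le\mu .
$$

Any one such state determines $h$. After subtracting $hd$, its $\ell_1$ norm determines $\mu$, and its signs determine whether $w$ is a task or an agent.

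Every arc either lies inside a class or lies on a path of some admissible assignment. Since $K$ is connected, every node has a state of this form, and these three data are the same throughout $K$.

Subtract $hd$ from the states, and exchange the two sides if $w$ is an agent. Divide states, labels and levels by $\mu$, and multiply demands and flows by $\mu/c$. This preserves (4), $\Delta_a\sigma=\deg\pi_a$ and $\Delta_a\phi_e\ge\pi_{a,e}$. Each path now has accumulated label $\mathbf 1_e$. By Lemma 3, the paths of each selected pair carry one unit in total. $\square$

### A.7 Proof of Lemma 6

The statement is symmetric in the two sides, so a possible exchange in Lemma 5 does not matter.

Let $Z_u$ and $Z_v$ be the classes of $-\mathbf 1_u$ and $\mathbf 1_v$. Let $Z_{uv}$ be the set of nodes whose states lie strictly between these two points. These sets partition $K$. By Lemma 5, no arc enters $Z_u$ and no arc leaves $Z_v$. Also $\beta(Z_u)=-l$ and $\beta(Z_v)=s$. By (4), in an assignment that selects $e$, the level $\phi_e$ changes only along $e$-arcs.

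**Step 1: normalizing the levels.**

Let $e$ lie inside a block $B$. The function $\langle\sigma,B\rangle$ equals $1$ on the segment of $e$, and $0$ on the segments of pairs disjoint from $B$. It is constant on $G_B$, which contains arcs of the latter kind. So $G_B$ contains no $e$-arc, and $\phi_e$ is constant on $G_B$.

Any two sets $G_B$ intersect, by Lemma 4. After adding a constant to $\phi_e$, we may therefore assume that $\phi_e=0$ on $G_B$ for every block $B$ containing $e$.

**Step 2: adjacent pairs travel at level zero.**

Let $e\ne f$ share a vertex $w'$, and let an admissible $S$ select $e$. We claim that

$$
\phi_e=0\text{ at both ends of every $f$-arc that is used by $S$ and touches }Z_{w'}. \tag{7}
$$

Let $w$ be the other vertex of $f$. Put $O=Z_w\cup Z_f$ and $O^*=\{z\in O:\phi_e(z)\ne0\}$. No $e$-arc touches $O$. The arcs crossing the boundary of $O$ belong to pairs at $w$. They all point outward if $w$ is a task, and all point inward otherwise.

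Choose a block $B$ containing $e$ but not $w$, and an admissible $S'$ containing $B$. The boundary arcs of $O$ used by $S'$ lie in $G_B$, so they do not touch $O^*$. The arcs inside $O$ used by $S'$ preserve $\phi_e$. Hence $\beta(O^*)=0$.

The flow $y^S$ also carries nothing between $O^*$ and $O\setminus O^*$. The remaining boundary arcs of $O^*$ all point the same way, and $\beta(O^*)=0$, so $S$ uses none of them. An arc as in (7) crosses the boundary of $O$ and preserves $\phi_e$. This proves (7).

**Step 3: disjoint node sets for different pairs.**

For $e=uv$, define

$$
Y_{u,e}=\{z\in Z_u:\phi_e(z)<0\},\qquad Y_{v,e}=\{z\in Z_v:\phi_e(z)>0\}.
$$

Levels never decrease along arcs. So no arc enters $Y_{u,e}$ and no arc leaves $Y_{v,e}$. It follows that $c_{u,e}=-\beta(Y_{u,e})$ and $c_{v,e}=\beta(Y_{v,e})$ are nonnegative.

Let $e\ne f$ be pairs at a task $u$, and put $Y=Y_{u,e}\cap Y_{u,f}$. Since $l,s\ge2$, some block contains both pairs, so some admissible $S$ selects both.

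Suppose $S$ uses an arc leaving $Y$. The arc cannot stay in $Z_u$, since it would then preserve both levels. So it is a $g$-arc for a pair $g$ at $u$. Both $\phi_e$ and $\phi_f$ are nonzero at its tail, so (7) forces $g=e$ and $g=f$. This is impossible.

No arc enters $Y$, so $\beta(Y)=0$. Then no admissible assignment uses an arc leaving $Y$. Since $K$ is connected, $Y$ is empty. The same argument with directions reversed applies at an agent. Thus all the sets $Y_{w,e}$ and $Z_e$ are pairwise disjoint.

**Step 4: counting.**

Let $\nu$ be the number of pairs with $|Z_e|\ge2$. Consider a pair $e=uv$ with $|Z_e|\le1$ and an admissible assignment that selects it. Its unit of flow travels from $Z_u$ to $Z_v$ on paths of one or two arcs in the uncontracted network. Along each path, $\phi_e$ increases by $1$. So each path starts in $Y_{u,e}$ or ends in $Y_{v,e}$, and

$$
c_{u,e}+c_{v,e}\ge1. \tag{8}
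$$

In particular, one of these two sets is nonempty. The sets $Y_{w,e}$ and $Z_e$ therefore contain at least $mn$ nodes of the free instance plus $\nu$ more, that is, at least $m'n'+\nu$ nodes.

Let $I$ and $J$ consist of the tasks and the agents $w$ with $Z_w=\bigcup_{e\ni w}Y_{w,e}$. Every other vertex contributes a further node, which gives the first inequality.

For $w\in I\cup J$, disjointness gives $\sum_{e\ni w}c_{w,e}=d_w$. Summing (8) over the pairs of $I\times J$ with $|Z_e|\le1$ gives the second inequality. $\square$

### A.8 Proof of Theorem 2

By Proposition 1, it suffices to consider flow formulations. The map $x_e\mapsto1-x_e$ agrees with a linear map on $\mathcal P$, because $\sum_ex_e=M$. It replaces $l$ by $n-l$. So we may assume $l\le n/2$, and hence $s\le m/2$.

Put $k_0=\lfloor n/8\rfloor$ and $s_0=\lfloor2m/n\rfloor$, so that $2\le s_0\le s$. Choose a set $U_0$ of $m_0=k_0s_0\le m/4$ tasks and a set $V_0$ of $n_0=2k_0\le n/4$ agents. Consider the matrix with the following constant entries:

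| | $V_0$ | $V\setminus V_0$ |
|---|---|---|
| $U_0$ | $0$ | $(l-2)/(n-n_0)$ |
| $U\setminus U_0$ | $\rho=(s-s_0)/(m-m_0)$ | $(l-n_0\rho)/(n-n_0)$ |

Since $n_0\rho\le l/3$, all entries lie in $[0,1]$. The row sums are $l-2$ on $U_0$ and $l$ elsewhere. The column sums are $s-s_0$ on $V_0$ and $s$ elsewhere. By flow integrality, some $0/1$ matrix has the same sums and vanishes on $U_0\times V_0$.

Fixing the entries of $x$ outside $U_0\times V_0$ to those of this matrix defines a face of $\mathcal P$. The face is the polytope (2) with parameters $m_0,n_0,2,s_0$. Its preimage is a face of the flow polyhedron, so it is obtained by deleting arcs. Since $k_0\ge n/16\ge3000\log_2m_0$, Theorem 3 shows that the number of nodes is at least

$$
m_0n_0\ge2(n/16)^2(m/n)=mn/128. \qquad\square
$$

### A.9 Proof of Corollary 1

Theorem 1 gives $p\ge mn/2$. If $p\ge n^3$, all the claims follow, so assume $p<n^3$.

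Take a block assignment, and choose one task and one agent from each block. Fix all entries outside the resulting $k\times k$ submatrix. This face of $\mathcal P$ is the polytope of doubly stochastic matrices. In it, the identity is adjacent to each of the $(k-1)!$ cyclic permutations, and these edges have distinct directions.

Every edge of a linear image of a polytope is parallel to the image of an edge. Every edge of a transportation polytope is parallel to a signed cycle. A cycle visits each of the $q$ columns at most once, so there are at most $(pq+1)^q$ cycles. Proposition 1 now gives $(pq+1)^q\ge(k-1)!$. Since $pq<n^6$, we obtain $q=\Omega(n)$, and the lower bounds follow.

Wagner's reduction has $p=mn$ and $q=m+n$. $\square$

### A.10 Proof of Theorem 4

Put

$$
R=\lceil\log_2(2n)\rceil,\qquad T_0=\lceil R/\varepsilon\rceil,\qquad T=T_0+R,\qquad H=\lceil6lT^2/R\rceil .
$$

For each agent $v$, let $\Gamma(v)$ be the set of outcomes of $T$ independent uniform draws from $\{1,\dots,H\}$.

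Consider $f\le l$ agents. Each of their draws repeats an earlier one with conditional probability at most $lT/H$. The probability of at least $Rf$ repeats is at most

$$
\binom{Tf}{Rf}\Big(\frac{lT}{H}\Big)^{Rf}\le\Big(\frac{3lT^2}{RH}\Big)^{Rf}\le(2n)^{-f}.
$$

Since $\sum_{f=1}^ln^f(2n)^{-f}<1$, we can fix the sets so that those of any $f\le l$ agents cover at least $T_0f$ elements.

Create $H$ copies $(u,h)$ of each task $u$, each of mass $1$. On the other side, give each agent mass $sT_0$, and give each task a dummy atom of mass $H-lT_0>0$. The copy $(u,h)$ may go to the dummy atom of $u$ at cost $0$. It may also go to any agent $v$ with $h\in\Gamma(v)$, at cost $D_{uv}/T_0$. All other routes cost $M+1$. Then $p=mH=O(M\varepsilon^{-2}\log n)$ and $q=m+n$.

For a plan on the allowed routes, let $x_{uv}$ be the mass sent from the copies of $u$ to $v$, divided by $T_0$. Then $\deg x=d$ and $0\le x\le T/T_0\le1+\varepsilon$, and the plan costs $\langle D,x\rangle$.

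By Hall's theorem, any $l$ agents can be given disjoint sets of $T_0$ allowed copies of a task. So every $0/1$ point of $\mathcal P$ is represented, and the OT value is at most $\operatorname{val}(D)\le M$. The extreme plans are integral, so no optimal plan uses a forbidden route. $\square$
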